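# A Short Proof of the Kao–Sanghi Approximation Theorem for a Bottleneck Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Picture a furnace that works through $n$ jobs in a cyclic order, where job $i$ starts at temperature $\beta_i$ and ends at temperature $\alpha_i$. Between jobs the temperature must be adjusted. At temperature $x$, heating costs $f(x)\ge 0$ per degree and cooling costs $g(x)\ge 0$ per degree. Ordering the jobs so that the costliest adjustment is as cheap as possible is the bottleneck version of Gilmore and Gomory's traveling salesman problem.

Kao and Sanghi showed that if $f\le\gamma g$ and $g\le\gamma f$, then this NP-hard problem can be approximated within a factor of $2+\gamma$ in $O(n\log n)$ time, counting each distance evaluation as one step. Their proof rests on a structure theory for optimal tours.

We give a short, self-contained proof with the same ratio and running time. One application of the pigeonhole principle replaces the structure theory. The algorithm is a single greedy pass, in which a parity rule ensures that each end of an arc moves at most once.

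## 1 Introduction

Let $C_1,\dots,C_n$ be cities, each described by a pair of real numbers $(\alpha_i,\beta_i)$. Given integrable functions $f,g\ge 0$, put

$$c(a,b)=\begin{cases}\int_a^b f(x)\,dx & \text{if } a\le b,\\[2pt] \int_b^a g(x)\,dx & \text{if } a>b,\end{cases}$$

and let the distance from $C_i$ to $C_j$ be $c(\alpha_i,\beta_j)$. A *tour* is a directed cycle that passes through every city exactly once. Its *cost* is the largest distance from a city to its successor.

**Problem 1 (Gilmore–Gomory Bottleneck TSP (GG-BTSP)).**

INPUT: *The pairs $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$.*

OUTPUT: *A tour of minimum cost.*

Gilmore and Gomory [2] introduced these distances. They gave polynomial time algorithms for minimizing the total length of a tour, and for GG-BTSP when one of $f,g$ vanishes. Vairaktarakis [7] proved that GG-BTSP is NP-hard, even for $f=g=1$. Kao and Sanghi [3] then obtained a $(2+\gamma)$-approximation in $O(n\log n)$ time when $1/\gamma\le f/g\le\gamma$. We write this hypothesis as

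$$f(x)\le\gamma\, g(x)\quad\text{and}\quad g(x)\le\gamma\, f(x)\qquad\text{for all }x, \tag{1}$$

where $\gamma\ge1$. Their ratio is the one recorded in the survey [6], and we know of no proof of it other than theirs.

**Results.** We reprove the theorem of [3] in full: under (1), a tour of cost at most $2+\gamma$ times the optimum can be found in $O(n\log n)$ time (Theorems 1 and 2). As is implicit in [3], one evaluation of $c$ counts as one step. The argument is simpler in two respects.

1. *The lower bound.* In [3], four uncrossing transformations bring an optimal tour into a normal form, and a count of crossings shows that this process terminates. An induction then decomposes the normal form into exchanges (Lemmas 5–9 there). We take any optimal tour, leave it unchanged, and count successors.
2. *The construction.* In [3], a spanning tree and a numerical lower bound are computed first. A second pass chooses each exchange by comparison with that bound, and needs an inductive invariant (Lemma 10 there). We merge cycles as soon as the greedy pass finds them, and the parity of an index decides how.

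Several ingredients come from earlier work. Starting from the sorted assignment and merging its cycles by exchanges between neighbors is the method of Gilmore and Gomory [2]. So is the idea that the positions crossed by a tour must connect those cycles. The weights of the exchanges, the lower bound itself, and the three-term estimate that produces $2+\gamma$ are due to Kao and Sanghi [3]. The greedy pass is Kruskal's algorithm [4]. To our recollection, separating odd from even exchanges also occurs in patching heuristics for the minimum-length problem (see [1, 5] for that literature). Our contribution is the direct proof of the lower bound and the one-pass way of combining these ingredients. No result from these papers is assumed in the proofs.

**Paper Layout.** Section 2 recalls where the problem arises. Section 3 fixes notation and records two elementary facts. Section 4 contains the counting argument. Section 5 gives the algorithm and its analysis.

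## 2 Applications

The problem was posed in [2] for a machine whose state is a single number, such as the furnace above. In that setting, (1) says that reversing an adjustment changes its cost by a factor of at most $\gamma$.

Kao and Sanghi [3] point out a second use. Suppose that each item of a sequence carries a noisy measurement of itself and one of its neighbor, as happens with NMR data for a protein backbone. Finding the cyclic order with the smallest worst discrepancy is GG-BTSP with $f=g=1$, for which the ratio is $3$.

## 3 Preliminaries

### 3.1 Notations

List the cities twice, breaking ties arbitrarily:

- as $u_1,\dots,u_n$, so that their $\alpha$-coordinates are $a_1\le\dots\le a_n$;
- as $v_1,\dots,v_n$, so that their $\beta$-coordinates are $b_1\le\dots\le b_n$.

Every arc can be written uniquely as $(u_p,v_q)$. It has *tail* $u_p$, *head* $v_q$ and length $c(a_p,b_q)$. Fix an optimal tour $T^*$ and denote its cost by $c_{\rm OPT}$.

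### 3.2 Concepts

**Cycle Cover.** A *cycle cover* is a set of $n$ arcs in which every city occurs once as a tail and once as a head. Loops are allowed. A cycle cover partitions the cities into directed cycles, and it is a tour if there is only one cycle. The arcs $(u_1,v_1),\dots,(u_n,v_n)$ form a cycle cover.

**Gap.** For $1\le k<n$, *gap* $k$ is the position between the indices $k$ and $k+1$. Its *weight* is

$$w_k=\max\{c(a_k,b_{k+1}),\ c(a_{k+1},b_k)\}.$$

A gap is *light* if $w_k\le c_{\rm OPT}$ and *heavy* otherwise. Only the analysis uses this distinction.

### 3.3 Lemmas

**Lemma 1.** *The following hold for all real numbers $a,b,a',b',z$.*

1. *If $a'\le a\le b\le b'$ or $a'\ge a\ge b\ge b'$, then $c(a,b)\le c(a',b')$.*
2. *$c(a,b)\le c(a,z)+c(z,b)$.*
3. *Under (1), $c(b,a)\le\gamma\, c(a,b)$.*

*Proof.* In Statements 1 and 2, the trip on the right-hand side passes every point between $a$ and $b$ in the direction from $a$ to $b$. The rest of that trip has nonnegative cost. In Statement 3, $c(a,b)$ and $c(b,a)$ are integrals over the same interval, one of $f$ and the other of $g$. □

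**Lemma 2.** *If two arcs lie on different cycles of a cycle cover, then swapping their tails, or swapping their heads, merges these two cycles and leaves the others unchanged.*

*Proof.* Either operation replaces arcs $(x,y)$ and $(x',y')$ by $(x,y')$ and $(x',y)$. Deleting the old arcs turns the two cycles into a path from $y$ to $x$ and a path from $y'$ to $x'$. The new arcs join these paths into one cycle. □

## 4 Lower Bound on the Optimum

The next lemma is all that we need to know about $T^*$, apart from its being a tour.

**Lemma 3.**

1. *$c(a_i,b_i)\le c_{\rm OPT}$ for every $i$.*
2. *If gap $k$ is heavy, then every arc $(u_p,v_q)$ of $T^*$ has either $p,q\le k$ or $p,q>k$.*

*Proof.* Let $i,j$ be any indices with $c(a_i,b_j)>c_{\rm OPT}$.

*Case 1: $a_i\le b_j$.* By Lemma 1(1), every arc $(u_p,v_q)$ with $p\le i$ and $q\ge j$ is too long to be in $T^*$. So the $i$ successors of $u_1,\dots,u_i$ in $T^*$ are among $v_1,\dots,v_{j-1}$. In particular, $i<j$.

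*Case 2: $a_i>b_j$.* By Lemma 1(1), every arc $(u_p,v_q)$ with $p\ge i$ and $q\le j$ is too long to be in $T^*$. So the $j$ predecessors of $v_1,\dots,v_j$ in $T^*$ are among $u_1,\dots,u_{i-1}$. In particular, $j<i$.

Neither case allows $i=j$, which proves Statement 1.

If gap $k$ is heavy, we can choose $i,j$ with $\{i,j\}=\{k,k+1\}$. In either case, $T^*$ then has $k$ arcs $(u_p,v_q)$ with $p,q\le k$. But $T^*$ has exactly $k$ arcs with $p\le k$ and exactly $k$ arcs with $q\le k$. Hence all its other arcs have $p,q>k$. □

## 5 Approximation Algorithm for GG-BTSP

The algorithm maintains a cycle cover whose arcs are named $e_1,\dots,e_n$. An arc keeps its name when one of its ends is changed. Swapping tails and swapping heads thus give the same two arcs under opposite names, and this affects later swaps.

---

**Algorithm 1** Odd-Even-Merge

1. Sort the cities as in Section 3.1, and set $e_i\leftarrow(u_i,v_i)$ for $i=1,\dots,n$.
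2. Scan the gaps in order of nondecreasing weight. At gap $k$, if $e_k$ and $e_{k+1}$ currently lie on different cycles, then
   - swap their **tails** if $k$ is odd;
   - swap their **heads** if $k$ is even.
3. Output $\{e_1,\dots,e_n\}$.

---

**Lemma 4.** *Odd-Even-Merge outputs a tour, and it swaps only at light gaps.*

*Proof.* By Lemma 2, cycles only merge. So cities that share a cycle continue to do so, and $e_i$ always lies on the cycle that contains $u_i$ and $v_i$. Once gap $k$ has been scanned, the cities $u_k,v_k,u_{k+1},v_{k+1}$ therefore share a cycle.

Consider the moment when all light gaps, and no heavy ones, have been scanned. Let $(u_p,v_q)$ be any arc of $T^*$. By Lemma 3(2), every gap between the indices $p$ and $q$ is light, so $u_p$ and $v_q$ share a cycle of the current cover. Since $T^*$ visits every city, the current cover is a single cycle. No swap occurs after this moment. □

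**Theorem 1.** *Odd-Even-Merge runs in $O(n\log n)$ time, counting each of its $2(n-1)$ evaluations of $c$ as one step.*

*Proof.* Sorting the cities and the gap weights takes $O(n\log n)$ time. Traverse the initial cycles in $O(n)$ time, labeling each arc with its cycle and storing each cycle's size and list of arcs. Each test in Step 2 then compares two labels. After a swap, relabel the arcs of the smaller cycle and append them to the list of the larger one. The size of an arc's cycle at least doubles whenever the arc is relabeled, so this happens at most $\log_2 n$ times per arc. □

**Theorem 2.** *If $f,g\ge0$ satisfy (1), then Odd-Even-Merge outputs a tour of cost at most $(2+\gamma)\,c_{\rm OPT}$.*

*Proof.* The output is a tour by Lemma 4. An arc $e_i$ can change only at gaps $i-1$ and $i$, of which one is odd and the other even. So every arc takes part in at most one swap of tails and at most one swap of heads. Consequently, a swap at gap $k$ exchanges either the original tails $u_k,u_{k+1}$ or the original heads $v_k,v_{k+1}$.

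Let $(u_p,v_q)$ be the final value of $e_i$. By Lemma 4, either $p=i$ or $\{p,i\}=\{k,k+1\}$ for a light gap $k$, and the same holds for $q$. Lemma 3(1) and the definition of a light gap now give

$$c(a_p,b_i)\le c_{\rm OPT},\qquad c(a_i,b_i)\le c_{\rm OPT},\qquad c(a_i,b_q)\le c_{\rm OPT}.$$

By Statements 2 and 3 of Lemma 1,

$$c(a_p,b_q)\ \le\ c(a_p,b_i)+c(b_i,a_i)+c(a_i,b_q)\ \le\ (1+\gamma+1)\,c_{\rm OPT}. \qquad\square$$

**Remark.** The argument also shortens the analysis of Kao and Sanghi's own algorithm. Their exchange graph has a vertex for each initial cycle, and an edge of weight $w_k$ for each gap $k$ whose two arcs start on different cycles. Step 2 is Kruskal's algorithm on this graph, so the gaps at which it swaps form a minimum spanning tree. By Lemmas 3(1) and 4, $c_{\rm OPT}$ is at least every $c(a_i,b_i)$ and every weight in this tree. That is Lemma 9 of [3], the only result of their Section 4 that the proof of their approximation ratio needs.
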